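\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Corol}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathcal{S}^{p-1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbb{I}}

\title{On the exact power of axial tests of uniformity:\\ unbiasedness, monotonicity and maximin optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniformity of axial data is usually tested through the eigenvalues of the sample scatter matrix. Beyond the circle, the power theory of these tests has been local or asymptotic. We give a theory that holds for every sample size, every dimension and every level. First, the power of the Bingham test under an arbitrary Bingham distribution is strictly increasing in each gap between consecutive concentration parameters, so that this test is strictly unbiased. Second, under Watson distributions, the whole spectrum of the scatter matrix increases stochastically, in the majorization order, as the concentration moves away from zero in either direction. The Anderson--Stephens tests and the likelihood ratio tests therefore have monotone power. Third, we obtain the unique maximin test of uniformity against Watson alternatives with unspecified axis. Finally, we show that unbiasedness can fail against other monotone axial densities, but that it holds against all of them at once when the sample size exceeds a bound depending only on the dimension and the level. The monotonicity results rest on a reflection argument and on positive association in sphero-conal coordinates. They do not use the density of the eigenvalues.

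\medskip
\noindent\emph{MSC:} Primary 62H11, 62H15; secondary 60E15, 62C20.

\noindent\emph{Keywords:} Axial data, Bingham distribution, FKG inequality, majorization, maximin tests, tests of uniformity.
\end{abstract}

\section{Introduction}\label{sec:intro}

An axis in $\R^p$ is a pair $\pm x$ of antipodal points of the unit sphere $\Sp$. Samples of axes arise in structural geology and crystallography and, through unit quaternions, in the study of random rotations; see \citet{MJ}. The first question asked of such a sample $X_1,\ldots,X_n$ is whether it has a preferred orientation. The standard tests of uniformity answer it from the eigenvalues of $S_n=n^{-1}\sum_{i=1}^nX_iX_i'$. The test of \citet{Bin} uses their dispersion, and the tests of \citet{AS} use the largest or the smallest one.

\citet{CPV20} derived the limiting powers of these tests under contiguous rotationally symmetric alternatives. They found asymptotically optimal tests when the axis of symmetry is specified. For an unspecified axis, they compared the Bingham and Anderson--Stephens tests, but did not identify an optimal one. Later work has concentrated on high-dimensional asymptotics \citep{CPV22,JP,Pham}. None of these results says whether, for a given $n$, a more concentrated population is more likely to be declared non-uniform. For $p\geq3$, we know of no proof even that the Bingham test is unbiased against the Bingham distributions, or that the Anderson--Stephens tests are unbiased against the distributions of \citet{Wat}. These are the alternatives for which the tests were designed.

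In Gaussian multivariate analysis, such questions have a long history. \citet{ADG} proved monotonicity of power for tests on covariance matrices. \citet{Gle} and \citet{CS} obtained unbiasedness and monotonicity for the likelihood ratio test of sphericity. \citet{PO} used the FKG inequality to prove unbiasedness of monotone invariant tests in MANOVA, and monotonicity of their power is proved in a recent preprint \citep{NCW}. In the Gaussian limit experiment of \citet{CPV20}, monotonicity follows from the gap comparison lemma for Dyson Brownian motion of \citet[Lemma~2.3]{MV}. A discrete relative is the majorization coupling for shapes of random words in \citet{OW}. The Gaussian arguments rely on linear changes of variables, on additive noise, or on an explicit density for the eigenvalues. These tools are missing on the sphere. Already for $p=2$, the null law of the eigenvalues is that of the length of Pearson's random walk.

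This paper settles the questions above for all $n\geq2$ and $p\geq2$, including $p>n$, and uses the answer to solve the optimality problem with unspecified axis. The method is to study the conditional probability of rejection given a single observation. Reflecting the other $n-1$ observations shows that this function on the sphere increases in certain directions. A correlation inequality for one observation then gives the sign of the derivative of the power. Reflections are a classical tool for monotonicity \citep{EP}, and the use of FKG for power functions goes back to \citet{PO}. Here, however, FKG is applied to curvilinear coordinates of one observation, not to the sample eigenvalues.

The paper is organized as follows. Section~\ref{sec:model} describes the distributions and the tests. Section~\ref{sec:bing} treats the Bingham test under arbitrary Bingham alternatives. Section~\ref{sec:wat} treats all Schur-convex tests under Watson alternatives. Section~\ref{sec:maximin} derives the maximin tests. Section~\ref{sec:semi} considers a semiparametric class that contains the alternatives of \citet{CPV20}. Section~\ref{sec:final} states what remains open. The proofs are collected in an appendix.

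\section{Bingham distributions and spectral tests}\label{sec:model}

Throughout, $n\geq2$, $p\geq2$, and $\sigma$ is the uniform probability measure on $\Sp$. For a symmetric $p\times p$ matrix $A$, the Bingham distribution has density
\[
x\mapsto\frac{\exp(x'Ax)}{m(A)},\qquad m(A):=\int\exp(x'Ax)\,\sigma(dx),
\]
with respect to $\sigma$. We write $\Prob_A$ for the law of a random sample of size $n$ from this distribution, so that $\Prob_0$ is the null hypothesis of uniformity. With $T:=nS_n$,
\begin{equation}\label{lr}
\frac{d\Prob_A}{d\Prob_0}=\frac{\exp(\tr[AT])}{m(A)^n}.
\end{equation}

Let $\hat\lambda=(\hat\lambda_1,\ldots,\hat\lambda_p)$ collect the eigenvalues of $S_n$ in decreasing order. The law of $\hat\lambda$ is unchanged if $A$ is conjugated by an orthogonal matrix or shifted by a multiple of $I_p$. It therefore depends on the eigenvalues $a_1\geq\cdots\geq a_p$ of $A$ only through the \emph{gaps}
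\[
\gamma_k(A):=a_k-a_{k+1},\qquad k=1,\ldots,p-1.
\]
Uniformity means that all gaps vanish. The Watson distribution with location $\theta\in\Sp$ and concentration $\kappa\in\R$ is the single-spiked case $A=\kappa\theta\theta'$, and we then write $\Prob_{\theta,\kappa}$. Its only non-zero gap is $\gamma_1=\kappa$ in the bipolar case $\kappa>0$, and $\gamma_{p-1}=|\kappa|$ in the girdle case $\kappa<0$.

The Bingham test $\phi_{\rm Bing}$, the Anderson--Stephens tests $\phi_+$ and $\phi_-$, and their two-sided version $\phi_\pm$ from \citet{CPV20} reject uniformity for large values of, respectively,
\begin{equation}\label{stats}
\tr[S_n^2],\qquad p\hat\lambda_1-1,\qquad 1-p\hat\lambda_p,\qquad \max(p\hat\lambda_1-1,\,1-p\hat\lambda_p).
\end{equation}
For the last two we assume $n\geq p$, since otherwise $\hat\lambda_p=0$. A real-analytic function on $(\Sp)^n$ that is not identically zero vanishes only on a null set. Applying this to $\tr[S_n^2]-c$ and $\det(S_n-cI_p)$ shows that the statistics in \eqref{stats} have no atoms. We use exact critical values, so that each test has size $\alpha\in(0,1)$. A non-trivial test based on an asymptotic critical value is simply the exact test at another level.

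For two decreasingly ordered vectors with the same sum, we write $\lambda\prec\tilde\lambda$, and say that $\tilde\lambda$ \emph{majorizes} $\lambda$, if $\sum_{i\leq k}\lambda_i\leq\sum_{i\leq k}\tilde\lambda_i$ for all $k$. A test $\phi=\phi(\hat\lambda)$ is \emph{Schur-convex} if $\lambda\prec\tilde\lambda$ implies $\phi(\lambda)\leq\phi(\tilde\lambda)$. Symmetric convex functions are increasing for this order \citep{MOA}. Hence any test that rejects for large values of a convex, orthogonally invariant function of $S_n$ is Schur-convex. This covers the four tests above. By \eqref{lr}, it also covers the likelihood ratio tests of uniformity in the Watson and Bingham models.

\section{The multi-spiked case: the Bingham test}\label{sec:bing}

Our first result puts no restriction on the concentration matrix.

\begin{Theor}\label{thm:bing}
Fix $n\geq2$, $p\geq2$ and $\alpha\in(0,1)$. Let $A$ and $B$ be symmetric $p\times p$ matrices such that $\gamma_k(A)\leq\gamma_k(B)$ for $k=1,\ldots,p-1$, with at least one strict inequality. Then
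\[
\E_A[\phi_{\rm Bing}]<\E_B[\phi_{\rm Bing}].
\]
In particular, the power of the Bingham test exceeds $\alpha$ under every non-uniform Bingham distribution.
\end{Theor}

The power thus increases strictly along each ray $\{tA:t\geq0\}$ with $A$ non-scalar. The theorem also compares alternatives of different shapes. Among all Bingham distributions with $\gamma_1(A)\geq\kappa>0$, the power is smallest exactly at the bipolar Watson distributions with concentration $\kappa$. Among those with $\gamma_{p-1}(A)\geq\kappa$, it is smallest exactly at the girdle Watson distributions with concentration $-\kappa$. A sample size computed from a Watson power curve therefore remains sufficient when further spikes of any size are present.

The case $p=4$ applies to rotations. Under the representation of $R_i\in SO(3)$ by unit quaternions $\pm X_i$, the matrix Fisher distributions are the Bingham distributions on $\mathcal S^3$ \citep{Pre}, and $\tr[R_i'R_j]=4(X_i'X_j)^2-1$. The Rayleigh test on $SO(3)$, which rejects when the Frobenius norm of $\sum_iR_i$ is large, is then the Bingham test. It is consequently strictly unbiased against the whole matrix Fisher family.

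\section{The single-spiked case: Schur-convex tests}\label{sec:wat}

When $A$ has only two distinct eigenvalues, a single coupling orders all Schur-convex statistics at once.

\begin{Theor}\label{thm:wat}
Fix $n\geq2$, $p\geq2$, an orthogonal projection matrix $\Pi\notin\{0,I_p\}$, and $0\leq\kappa<\tilde\kappa$. There exist random vectors $\lambda$ and $\tilde\lambda$ on a common probability space, distributed as $\hat\lambda$ under $\Prob_{\kappa\Pi}$ and under $\Prob_{\tilde\kappa\Pi}$ respectively, such that $\lambda\prec\tilde\lambda$ almost surely.
\end{Theor}

The choices $\Pi=\theta\theta'$ and $\Pi=I_p-\theta\theta'$ give the bipolar and girdle Watson families, and lead to the following result.

\begin{Corol}\label{cor:wat}
Let $\phi$ be a Schur-convex test that is not $\Prob_0$-almost surely constant. Then $\kappa\mapsto\E_{\theta,\kappa}[\phi]$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
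\end{Corol}

\citet{CPV20} noticed in simulations that $\phi_+$, which is designed for bipolar alternatives, also has power against girdles, and conversely for $\phi_-$. Corollary~\ref{cor:wat} proves this for every sample size and every level.

The corollary also gives exact confidence bounds for the concentration when the axis is unknown. In the bipolar model, $G_\kappa(t):=\Prob_{\theta,\kappa}[\hat\lambda_1\leq t]$ is continuous in each argument and non-increasing in $\kappa\geq0$. The set $\{\kappa\geq0:G_\kappa(\hat\lambda_1)\leq1-\alpha\}$ is therefore a half-line $[\underline\kappa,\infty)$. Its coverage probability is $1-\alpha$ for all $(\theta,\kappa)$, including $\kappa=0$, where $\theta$ is not identified. Moreover, $\underline\kappa>0$ exactly when $\phi_+$ rejects.

Finally, let $\kappa\to-\infty$. The Watson distribution then converges weakly to the uniform distribution on an equator, and stochastic orders are preserved under weak limits. Hence the spectrum of the Gram matrix of $n$ independent uniform vectors on $\Sp$ decreases stochastically with $p$ in the majorization order. Equivalently, the spectrum of the sample correlation matrix of independent Gaussian variables decreases in this order as the number of observations grows.

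\section{Maximin tests under unspecified location}\label{sec:maximin}

Fix $\kappa_-<0<\kappa_+$, and consider the bipolar, girdle and two-sided alternatives
\[
\Omega_+:=\Sp\times[\kappa_+,\infty),\qquad\Omega_-:=\Sp\times(-\infty,\kappa_-],\qquad\Omega_\pm:=\Omega_+\cup\Omega_-.
\]
A level-$\alpha$ test is \emph{maximin} against $\Omega$ if it maximizes $\inf_{(\theta,\kappa)\in\Omega}\E_{\theta,\kappa}[\phi]$ among all level-$\alpha$ tests, whether invariant or not. Averaging \eqref{lr} over $\theta$ gives
\[
L_\kappa:=\int\frac{d\Prob_{\theta,\kappa}}{d\Prob_0}\,\sigma(d\theta)=\frac{m(\kappa T)}{m(\kappa e_1e_1')^n},
\]
where $e_1,\ldots,e_p$ is the canonical basis of $\R^p$. For $\pi\in[0,1]$, let $\phi_\pi^*$ be the size-$\alpha$ test that rejects for large values of $\pi L_{\kappa_+}+(1-\pi)L_{\kappa_-}$.

\begin{Theor}\label{thm:maximin}
Fix $n\geq2$, $p\geq2$ and $\alpha\in(0,1)$. Then $\phi_1^*$ is maximin against $\Omega_+$, $\phi_0^*$ is maximin against $\Omega_-$, and there exists $\pi\in[0,1]$ such that $\phi_\pi^*$ is maximin against $\Omega_\pm$. In each case, the maximin test is unique up to null sets.
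\end{Theor}

Averaging a likelihood ratio over the unknown direction is standard; see, e.g., \citet{OMH} for Gaussian spiked models. It yields optimality at one value of the concentration. Corollary~\ref{cor:wat} supplies the missing step, namely that the boundary of the alternative is least favourable.

The classical statistics are the limiting cases of the maximin ones. As $\kappa\to0$,
\[
m(\kappa T)=e^{n\kappa/p}\Big\{1+\frac{n^2\kappa^2}{p(p+2)}\Big(\tr[S_n^2]-\frac1p\Big)+O(|\kappa|^3)\Big\},
\]
which gives the Bingham statistic. On the other hand, $(n\kappa)^{-1}\log m(\kappa T)$ tends to $\hat\lambda_1$ as $\kappa\to\infty$ and to $\hat\lambda_p$ as $\kappa\to-\infty$, which gives the Anderson--Stephens statistics.

\section{Semiparametric alternatives}\label{sec:semi}

Let $\mathcal M$ be the set of non-uniform distributions on $\Sp$ with a density of the form $x\mapsto f(x'Ax)$, where $A$ is symmetric and $f$ is non-negative and non-decreasing on the range of $x'Ax$. No smoothness or boundedness is required of $f$. This class contains the Bingham distributions, the rotationally symmetric alternatives of \citet{CPV20}, and the angular Gaussian distributions \citep{Tyl}.

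The local asymptotic powers in \citet{CPV20} do not depend on $f$, so one might expect unbiasedness to extend to all of $\mathcal M$. This is false in general, but true from some sample size on.

\begin{Theor}\label{thm:semi}
(i) Fix $p\geq2$ and $\alpha\in(0,1)$. There exists $n_0=n_0(p,\alpha)$ such that, for every $n\geq n_0$, each of the tests $\phi_{\rm Bing}$, $\phi_+$, $\phi_-$ and $\phi_\pm$ has power strictly larger than $\alpha$ under every distribution in $\mathcal M$.

(ii) For $p=2$ and $n=4$, there exist $\alpha\in(0,1)$ and $\kappa>0$ such that these four tests have power strictly smaller than $\alpha$ under the equal-weight mixture of $\sigma$ and a Watson distribution with concentration $\kappa$.
\end{Theor}

Part~(i) does not follow from consistency or from convergence of local powers. The bound $n_0$ is common to all alternatives, including those arbitrarily close to uniformity. Since the Bingham test applied to spatial signs is the sign test of sphericity \citep{HP}, Part~(i) shows in particular that, for $n\geq n_0$, this sign test is strictly unbiased against all non-spherical elliptical densities with known centre.

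The mixture in Part~(ii) belongs to $\mathcal M$ and to the class of \citet{CPV20}. The level in this example is close to one, so it is not a practical warning. It shows that results valid for all $n$ and $\alpha$, such as Theorems~\ref{thm:bing} and~\ref{thm:wat}, cannot follow from monotonicity of $f$ alone.

\section{Final comments and perspectives for future research}\label{sec:final}

For the models in which they were introduced, the Bingham and Anderson--Stephens tests are unbiased and have monotone power at every sample size. In the Watson model, the same monotonicity identifies the maximin tests.

Three questions remain open. First, Theorem~\ref{thm:bing} covers one test and all concentration matrices, whereas Theorem~\ref{thm:wat} covers all Schur-convex tests and matrices with two distinct eigenvalues. We do not know whether every Schur-convex test is unbiased against every Bingham distribution for all $n$. Second, our proof of Theorem~\ref{thm:semi}(i) is by compactness and gives no value for $n_0$. Third, we do not know whether the sign test of sphericity is unbiased against elliptical alternatives for all $n$. The reflection argument uses the fact that the log-likelihood is linear in $S_n$, which fails for angular Gaussian distributions.

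\appendix

\section{Proofs of Theorems~\ref{thm:bing} to~\ref{thm:maximin} and Corollary~\ref{cor:wat}}

Put $T_*:=\sum_{i=2}^nX_iX_i'$. Let $F$ be a locally bounded, measurable, orthogonally invariant function of a symmetric matrix, and define
\[
\bar F_A(x):=\E_A[F(T_*+xx')],\qquad x\in\Sp.
\]
By \eqref{lr} and exchangeability, for any symmetric $D$,
\begin{equation}\label{deriv}
\frac{d}{dt}\E_{A+tD}[F(T)]\Big|_{t=0}=\Cov_A\big[F(T),\tr[DT]\big]=n\,\Cov_A\big[\bar F_A(X_1),X_1'DX_1\big].
\end{equation}
If the orthogonal matrix $O$ commutes with $A$, then $\bar F_A(Ox)=\bar F_A(x)$. Thus $\bar F_A(x)$ depends only on the norms of the projections of $x$ on the eigenspaces of $A$.

We need two preliminary results. The first is used twice, with the roles of parameter and data exchanged.

\begin{Lem}\label{lem:refl}
Let $x,w$ be orthonormal vectors, and let $M$ be a symmetric matrix with $Mw=\nu w+bx$ for some real $\nu,b$. Put $R:=I_p-2ww'$.

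(i) Let $N$ be a bounded random symmetric matrix such that $RNR$ has the same law as $N$. Let $\omega$ be a bounded non-negative measurable function with $\omega(RNR)=\omega(N)$. Then
\[
b\,\E\big[\omega(N)\,(w'Nx)\,e^{\tr[MN]}\big]\geq0.
\]

(ii) If $\psi:\R\to\R$ is non-decreasing, then $w'\psi(M)x=\rho b$ for some $\rho\geq0$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:refl}]
(i) Expanding gives $M-RMR=2b(xw'+wx')$. With $y:=w'Nx$, it follows that $\tr[MRNR]=\tr[MN]-4by$. Also $w'RNRx=-y$. Averaging over $N$ and $RNR$, the quantity in the statement equals
\[
\tfrac12\,\E\big[\omega(N)\,e^{\tr[MN]}\,by\,(1-e^{-4by})\big],
\]
and the integrand is non-negative.

(ii) If $b=0$, then $w$ is an eigenvector of $\psi(M)$, so $w'\psi(M)x=0$. Otherwise, since $bx=(M-\nu I_p)w$ and $w'x=0$,
\[
b\,w'\psi(M)x=w'\big(\psi(M)-\psi(\nu)I_p\big)(M-\nu I_p)w.
\]
This is non-negative because $(\psi(t)-\psi(\nu))(t-\nu)\geq0$ for all $t$.
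\end{proof}

The second result concerns the classical sphero-conal coordinates. Let $A$ have distinct eigenvalues $\ell_1>\cdots>\ell_q$, $q\geq2$, with multiplicities $r_i$ and eigenprojections $\Pi_i$. Fix a unit vector $u_i$ in the range of each $\Pi_i$. For $\nu$ in the box $\mathcal B:=\prod_{j=1}^{q-1}(\ell_{j+1},\ell_j)$, define
\[
y_i(\nu):=\bigg(\frac{\prod_{j=1}^{q-1}(\nu_j-\ell_i)}{\prod_{k\neq i}(\ell_k-\ell_i)}\bigg)^{1/2},\qquad
x(\nu):=\sum_{i=1}^qy_i(\nu)u_i,\qquad
v_j(\nu):=\sum_{i=1}^q\frac{y_i(\nu)}{\ell_i-\nu_j}\,u_i.
\]
The ratio defining $y_i$ is positive, since its numerator and denominator each have $q-i$ negative factors. We write $\partial_j$ for $\partial/\partial\nu_j$.

\begin{Lem}\label{lem:coord}
(i) The map $\nu\mapsto y(\nu)$ is a diffeomorphism from $\mathcal B$ onto the open positive orthant of $\mathcal S^{q-1}$, and
\[
\partial_jx=-\tfrac12v_j,\qquad v_j'x=0,\qquad Av_j=\nu_jv_j+x.
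\]

(ii) Let $X$ have the Bingham distribution with matrix $A$, and define the random point $\nu\in\mathcal B$ by $y_i(\nu)=\|\Pi_iX\|$, $i=1,\ldots,q$. Then $\Cov[g(\nu),h(\nu)]\geq0$ for all bounded functions $g,h$ that are non-increasing in each coordinate.

(iii) If $D=\sum_id_i\Pi_i$, with $d_1\geq\cdots\geq d_q$ not all equal, then $\partial_j(x'Dx)<0$ on $\mathcal B$ for every $j$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
(i) The definition of $y_i$ is equivalent to the partial fraction expansion
\begin{equation}\label{pf}
\sum_{i=1}^q\frac{y_i^2}{\ell_i-z}=\frac{\prod_{j=1}^{q-1}(\nu_j-z)}{\prod_{i=1}^q(\ell_i-z)}.
\end{equation}
Multiplying by $z$ and letting $z\to\infty$ gives $\sum_iy_i^2=1$. Conversely, for a unit vector $y$ with positive entries, the left-hand side has exactly one zero in each $(\ell_{j+1},\ell_j)$, and this zero is simple. These zeros define a smooth inverse map. Taking $z=\nu_j$ in \eqref{pf} gives $v_j'x=0$. The other two identities follow directly from the definitions.

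(ii) By (i), $\nu_jv_k'v_j=v_k'Av_j=\nu_kv_k'v_j$, so the $v_j$ are mutually orthogonal. Differentiating \eqref{pf} at $z=\nu_j$ gives
\[
\|v_j\|^2=\frac{\prod_{k\neq j}|\nu_k-\nu_j|}{\prod_i|\ell_i-\nu_j|}.
\]
The surface element of the orthant is $\prod_j(\|v_j\|/2)\,d\nu$. Under $\sigma$, the vector $(\|\Pi_iX\|)_i$ has density proportional to $\prod_iy_i^{r_i-1}$ with respect to this element. Finally, $\partial_j(x'Ax)=-x'Av_j=-1$, so $x'Ax+\sum_j\nu_j$ is constant. Hence $\nu$ has a density $\varrho$ on $\mathcal B$ proportional to
\[
\prod_{j<k}(\nu_j-\nu_k)\ \prod_{j=1}^{q-1}\Big\{e^{-\nu_j}\prod_{i=1}^q|\ell_i-\nu_j|^{r_i/2-1}\Big\}.
\]
This is an exponential tilt of the density of \citet{Dix} and \citet{GWA}. For $j\neq k$, we have $\partial_j\partial_k\log\varrho=(\nu_j-\nu_k)^{-2}>0$. Therefore $\varrho(\nu\vee\tilde\nu)\varrho(\nu\wedge\tilde\nu)\geq\varrho(\nu)\varrho(\tilde\nu)$, where $\vee$ and $\wedge$ act coordinatewise. The FKG inequality \citep{KR} states that, under a density with this property on a product of intervals, any two bounded coordinatewise non-increasing functions have non-negative covariance.

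(iii) Since $v_j'x=0$,
\[
\partial_j(x'Dx)=-x'(D-d_jI_p)v_j=-\sum_{i=1}^q\frac{(d_i-d_j)y_i^2}{\ell_i-\nu_j}.
\]
For $i\leq j$ we have $d_i\geq d_j$ and $\ell_i>\nu_j$. For $i>j$ we have $d_i\leq d_j$ and $\ell_i<\nu_j$. Every term in the sum is thus non-negative, and at least one is positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bing}]
We may take $A$ and $B$ diagonal with non-increasing diagonal entries. Then $D:=B-A$ is non-scalar and also has non-increasing diagonal entries. For $0<t<1$, the gap $\gamma_k(A+tD)=\gamma_k(A)+t\gamma_k(D)$ vanishes only if $\gamma_k(D)=0$. So $D$ is constant on the eigenspaces of $A+tD$. We rename $A+tD$ as $A$, so that $A$ and $D$ are as in Lemma~\ref{lem:coord}(iii), and we take $u_1=e_1$ and $u_q=e_p$.

Write the test as $F(T)=\ind[\tr[T^2]>c]$. It suffices to show that the covariance in \eqref{deriv} is positive. Put
\[
Q(T_*,x):=\tr[(T_*+xx')^2]=\tr[T_*^2]+2x'T_*x+1.
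\]

\emph{Step 1: $\nu\mapsto\bar F_A(x(\nu))$ is non-increasing in each coordinate.} Let $g$ be a smooth non-decreasing function with derivative $\dot g$. Fix $\nu$ and $j$, and put $x=x(\nu)$ and $w=v_j/\|v_j\|$. By Lemma~\ref{lem:coord}(i),
\[
\partial_j\,\E_A\big[g(Q(T_*,x(\nu)))\big]
=-\frac{2\|v_j\|}{m(A)^{n-1}}\,\E_0\big[\dot g(Q(T_*,x))\,(w'T_*x)\,e^{\tr[AT_*]}\big],
\]
and $Aw=\nu_jw+bx$ with $b=1/\|v_j\|>0$. Let $R=I_p-2ww'$. Under $\Prob_0$, the matrices $RT_*R$ and $T_*$ have the same law. Also $Q(RT_*R,x)=Q(T_*,x)$, because $Rx=x$. Lemma~\ref{lem:refl}(i), with $M=A$ and $N=T_*$, shows that the derivative is non-positive. The claim follows by letting $g$ tend pointwise and boundedly to the indicator of $(c,\infty)$.

\emph{Step 2: this function is continuous and not constant.} By invariance, for each $x$ the null law of $Q(T_*,x)$ is that of $\tr[T^2]$, which has no atoms. Hence $\Prob_A[Q(T_*,x)=c]=0$, and $\bar F_A$ is continuous on $\Sp$ by dominated convergence. Since $e_1$ and $e_p$ are limits of points $x(\nu)$, it is enough to prove that $\bar F_A(e_1)>\bar F_A(e_p)$.

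Let $\tilde T_*$ be obtained from $T_*$ by exchanging coordinates $1$ and $p$, and put
\[
\eta:=\ind[Q(T_*,e_1)>c]-\ind[Q(T_*,e_p)>c].
\]
The exchange preserves $\Prob_0$ and changes the sign of $\eta$, so
\begin{equation}\label{swap}
2m(A)^{n-1}\{\bar F_A(e_1)-\bar F_A(e_p)\}=\E_0\big[\eta\,(e^{\tr[AT_*]}-e^{\tr[A\tilde T_*]})\big].
\end{equation}
When $\eta\neq0$, it has the sign of $(T_*)_{11}-(T_*)_{pp}$. So does
\[
\tr[AT_*]-\tr[A\tilde T_*]=(\ell_1-\ell_q)\{(T_*)_{11}-(T_*)_{pp}\}.
\]
Thus \eqref{swap} is positive provided that $\Prob_0[\eta\neq0]>0$.

To check this, draw two independent uniform samples, and pass from the first to the second by replacing one observation at a time. Almost surely, none of the $n+1$ samples so obtained has $\tr[T^2]=c$. With probability $\alpha(1-\alpha)>0$, the first is rejected and the last is not. There are therefore $n-1$ unit vectors for which $\min_xQ(T_*,x)<c<\max_xQ(T_*,x)$. Rotate them so that $e_1$ and $e_p$ are eigenvectors of $T_*$ for its largest and smallest eigenvalues. Then $\eta=1$ in a neighbourhood of this configuration, and this neighbourhood has positive probability.

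\emph{Step 3: conclusion.} Put $g(\nu):=\bar F_A(x(\nu))$ and $h(\nu):=x(\nu)'Dx(\nu)$. The last covariance in \eqref{deriv} is $\Cov[g(\nu),h(\nu)]$, with $\nu$ as in Lemma~\ref{lem:coord}(ii). Since $\nu$ has a positive density, Step~2 provides a smooth function $\chi$, with compact support in $\mathcal B$, such that $\Cov[g(\nu),\chi(\nu)]>0$. By Lemma~\ref{lem:coord}(iii), $h-\varepsilon\chi$ is coordinatewise non-increasing for some $\varepsilon>0$. Step~1 and Lemma~\ref{lem:coord}(ii) then give
\[
\Cov[g(\nu),h(\nu)]\geq\varepsilon\,\Cov[g(\nu),\chi(\nu)]>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wat}]
\emph{Step 1: reduction to smooth functions.} Let $s_k(M)$ be the sum of the $k$ largest eigenvalues of the symmetric matrix $M$. We use Strassen's theorem \citep[see][]{KKO}: two random vectors $U,\tilde U$ can be coupled so that $U\leq\tilde U$ coordinatewise if $\E[G(U)]\leq\E[G(\tilde U)]$ for all bounded continuous coordinatewise non-decreasing $G$. By mollification, smooth $G$ suffice. We must therefore show that $\E_{\kappa\Pi}[G(s_1(T),\ldots,s_{p-1}(T))]$ is non-decreasing in $\kappa\geq0$ for such $G$.

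If $M$ has eigenvalues $\lambda_1,\ldots,\lambda_p$, put
\[
s_{k,\varepsilon}(M):=\varepsilon\log\sum_{I\subset\{1,\ldots,p\},\,|I|=k}\exp\Big(\frac1\varepsilon\sum_{i\in I}\lambda_i\Big).
\]
Up to sign, the sum is a coefficient of the characteristic polynomial of $e^{M/\varepsilon}$, so $s_{k,\varepsilon}$ is smooth in $M$. It converges uniformly to $s_k$ as $\varepsilon\downarrow0$. It is thus enough to consider $F:=G(s_{1,\varepsilon},\ldots,s_{p-1,\varepsilon})$.

We have $F(M)=h(\lambda_1,\ldots,\lambda_p)$ for a smooth symmetric function $h$. Each $s_{k,\varepsilon}$ is symmetric and convex in the eigenvalues, and $G$ is non-decreasing. Hence $\lambda_i\geq\lambda_j$ implies $\partial h/\partial\lambda_i\geq\partial h/\partial\lambda_j$. For orthogonal $O$, the gradient of $F$ at $O\,{\rm diag}(\lambda)\,O'$ is $O\,{\rm diag}(\nabla h(\lambda))\,O'$ \citep{Lew}. Consequently, for each $M$ there is a non-decreasing $\psi_M:\R\to\R$ such that
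\begin{equation}\label{grad}
\nabla F(OMO')=O\,\psi_M(M)\,O'\quad\text{for every orthogonal }O.
\end{equation}

\emph{Step 2: $\bar F_A$ increases along the gradient of $x'Ax$.} In this step $A$ is any symmetric matrix. Fix $x\in\Sp$, and let $\xi:=Ax-(x'Ax)x$, which is tangent to the sphere at $x$. With $M:=T_*+xx'$, the derivative of $\bar F_A$ at $x$ in the direction $\xi$ is
\begin{equation}\label{dirder}
2\,\E_A[\xi'\nabla F(M)x]=\frac{2e^{-x'Ax}}{m(A)^{n-1}}\,\E_0\big[\xi'\nabla F(M)x\;e^{\tr[AM]}\big].
\end{equation}
We show that it is non-negative. Let $O$ be independent of $M$ and Haar distributed on the group of orthogonal matrices that fix $x$. Under $\Prob_0$, we may replace $M$ by $OMO'$ in \eqref{dirder}, and then condition on $M$.

Let $w_1,\ldots,w_{p-1}$ be an orthonormal basis of $x^\perp$ that diagonalizes the restriction of the quadratic form $M$ to $x^\perp$. Then $Mw_j=\nu_jw_j+b_jx$ for some real $\nu_j,b_j$. Put $N:=O'AO$. The vector $O'\xi$ is orthogonal to $x$, and $w_j'O'\xi=w_j'Nx$. By \eqref{grad} and Lemma~\ref{lem:refl}(ii),
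\[
\xi'\nabla F(OMO')x=\sum_{j=1}^{p-1}(w_j'Nx)\big(w_j'\psi_M(M)x\big)=\sum_{j=1}^{p-1}\rho_jb_j\,(w_j'Nx),
\]
where the $\rho_j\geq0$ do not depend on $O$. Since $\tr[AOMO']=\tr[MN]$, the conditional expectation given $M$ is
\[
\sum_{j=1}^{p-1}\rho_j\,b_j\,\E\big[(w_j'Nx)\,e^{\tr[MN]}\,\big|\,M\big].
\]
The reflection $R_j:=I_p-2w_jw_j'$ fixes $x$, so $OR_j$ has the same law as $O$, and $R_jNR_j$ has the same law as $N$. By Lemma~\ref{lem:refl}(i), every term of the sum is non-negative.

\emph{Step 3: conclusion.} Now let $A=\kappa\Pi$ with $\kappa>0$. Then $\bar F_A(x)$ depends only on $x'\Pi x$. Choose unit vectors $u_1$ in the range of $\Pi$ and $u_2$ in its kernel, and put $x_t:=(\cos t)u_1+(\sin t)u_2$. At $x=x_t$,
\[
\xi=-\kappa\cos t\,\sin t\;\frac{dx_t}{dt}.
\]
By Step~2, $t\mapsto\bar F_A(x_t)$ is non-increasing on $[0,\pi/2]$. So $\bar F_A(x)$ is a non-decreasing function of $x'\Pi x=\cos^2t$. By Chebyshev's covariance inequality, $\Cov_A[\bar F_A(X_1),X_1'\Pi X_1]\geq0$. Equation \eqref{deriv}, with $D=\Pi$, shows that $\kappa\mapsto\E_{\kappa\Pi}[F(T)]$ is non-decreasing on $[0,\infty)$.
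\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wat}]
For $\kappa<0$, the matrices $\kappa\theta\theta'$ and $|\kappa|(I_p-\theta\theta')$ define the same distribution. Theorem~\ref{thm:wat} thus gives weak monotonicity on both half-lines. By \eqref{lr}, the power is real-analytic in $\kappa\in\R$. To obtain strictness, it is then enough to show that it is not constant on $\R$.

Let $k_0:=\min(n,p)\geq2$. Almost surely, $\hat\lambda$ has exactly $k_0$ positive entries. Since $\phi$ is not almost surely constant, there is a possible spectrum $\lambda^0$, with exactly $k_0$ positive entries, such that $\phi(\lambda^0)>\E_0[\phi]$. We have $\lambda^0\prec\hat\lambda$ whenever $\hat\lambda_1\geq1-\lambda^0_{k_0}$. The probability of this event tends to one as $\kappa\to\infty$. Hence $\liminf_{\kappa\to\infty}\E_{\theta,\kappa}[\phi]\geq\phi(\lambda^0)>\E_0[\phi]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maximin}]
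The statistic $L^\pi:=\pi L_{\kappa_+}+(1-\pi)L_{\kappa_-}$ is a strictly convex, orthogonally invariant function of $T$. As $T$ is the average of the matrices $nX_iX_i'$, the statistic is maximal only when all axes coincide. It is therefore a non-constant real-analytic function on the connected manifold $(\Sp)^n$. Its null law has no atoms, and its support is an interval. It follows that $\phi_\pi^*$ is a well-defined non-randomized Schur-convex test whose critical value is continuous in $\pi$. By dominated convergence, the powers $\beta_\pm(\pi):=\E_{\theta,\kappa_\pm}[\phi_\pi^*]$ are continuous in $\pi$.

By Corollary~\ref{cor:wat}, the minimal powers of $\phi_\pi^*$ over $\Omega_+$, $\Omega_-$ and $\Omega_\pm$ are $\beta_+(\pi)$, $\beta_-(\pi)$ and $\min(\beta_+(\pi),\beta_-(\pi))$. Take $\pi=1$ for $\Omega=\Omega_+$ and $\pi=0$ for $\Omega=\Omega_-$. For $\Omega=\Omega_\pm$, take $\pi=1$ if $\beta_+(1)\leq\beta_-(1)$. If this fails, take $\pi=0$ if $\beta_-(0)\leq\beta_+(0)$. If both fail, take a root of $\beta_+-\beta_-$, which exists by continuity. In every case,
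\[
\inf_\Omega\E_{\theta,\kappa}[\phi_\pi^*]=\pi\beta_+(\pi)+(1-\pi)\beta_-(\pi)=\E_0[\phi_\pi^*L^\pi],
\]
and $L^\pi$ is the density of a mixture of laws from $\Omega$. For any level-$\alpha$ test $\phi$, the Neyman--Pearson lemma gives
\[
\inf_\Omega\E_{\theta,\kappa}[\phi]\leq\E_0[\phi L^\pi]\leq\E_0[\phi_\pi^*L^\pi].
\]
Since $L^\pi$ has no atoms, equality in the last step forces $\phi=\phi_\pi^*$ almost surely.
\end{proof}

\section{Proof of Theorem~\ref{thm:semi}}

Let $V$ be the space of symmetric $p\times p$ matrices with trace zero, and let $d$ be its dimension. We equip $V$ with the inner product $\langle A,B\rangle=\tr[AB]$ and the associated norm $|\cdot|$. The orthogonal group acts irreducibly on $V$ by conjugation. Hence $V$ has no non-zero invariant element, and every invariant quadratic form on $V$ is a multiple of $|\cdot|^2$.

Put $Y(x):=xx'-I_p/p\in V$, so that $|Y|\leq1$. Under $\sigma$, $Y$ has mean zero and covariance $s^2$ times the identity, where $s^2=2/(p(p+2))$. For a distribution $\mu$ on $\Sp$, let $\Delta(\mu):=\int Y\,d\mu$, and let $\|\mu-\sigma\|_1$ be the $L^1(\sigma)$ distance between the densities.

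\begin{Lem}\label{lem:semi}
(i) For every $\mu\in\mathcal M$, we have $\|\mu-\sigma\|_1\leq2p(p+2)\,|\Delta(\mu)|$.

(ii) There exists $c_0=c_0(p)>0$ such that $\varphi(\xi):=\int e^{i\langle\xi,Y\rangle}d\sigma$ satisfies $|\varphi(\xi)|\leq(1+c_0|\xi|^2)^{-1/4}$ for all $\xi\in V$.
\end{Lem}

\begin{proof}[Proof of Lemma~\ref{lem:semi}]
Expectations in this proof are taken under $\sigma$.

(i) After an affine change in the argument of $f$, we may assume that $A\in V$ and $|A|=1$. Put $u:=x'Ax$. Then $\E[u]=0$, $|u|\leq1$ and $\E[u^2]=s^2$. The positive and negative parts of $u$ thus satisfy $\E[u_+]=\E[u_-]\geq s^2/2$.

The function $g:=f(u)-1$ is non-decreasing in $u$, and $\E[g_+]=\E[g_-]=\|\mu-\sigma\|_1/2$. Up to a null set, the event $U:=\{g>0\}$ has the form $\{u>u_0\}$, and its probability lies in $(0,1)$. Chebyshev's covariance inequality, applied conditionally on $U$ and on $U^c$, gives
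\[
|\Delta(\mu)|\geq\langle A,\Delta(\mu)\rangle=\E[gu]\geq\tfrac12\|\mu-\sigma\|_1\big(\E[u\mid U]-\E[u\mid U^c]\big).
\]
Here $\E[u\mid U]\geq0\geq\E[u\mid U^c]$. If $u_0\geq0$, then $\E[u\mid U]\geq\E[u\mid u>0]\geq\E[u_+]$. If $u_0<0$, then similarly $-\E[u\mid U^c]\geq\E[u_-]$. In both cases, $|\Delta(\mu)|\geq s^2\|\mu-\sigma\|_1/4$, which is the claim.

(ii) We may take $\xi={\rm diag}(\xi_1,\ldots,\xi_p)$ with non-increasing entries. Since $\xi$ has trace zero, $\xi_1-\xi_p\geq|\xi|/\sqrt p$. Let $r^2:=x_1^2+x_p^2$. Integrating first over the angle of $(x_1,x_p)$ gives
\[
|\varphi(\xi)|\leq\E\big[\,|J_0(r^2(\xi_1-\xi_p)/2)|\,\big],
\]
where $J_0$ is the Bessel function. For $t>0$, we have $|J_0(t)|<1$ and $|J_0(t)|\leq t^{-1/2}$. Also $\E[1/r]<\infty$. Hence $|\varphi(\xi)|<1$ for $\xi\neq0$, and $|\varphi(\xi)|=O(|\xi|^{-1/2})$ at infinity. Near zero, $|\varphi(\xi)|=1-s^2|\xi|^2/2+O(|\xi|^3)$. These three facts show that $(|\varphi(\xi)|^{-4}-1)/|\xi|^2$ is bounded away from zero on $V\setminus\{0\}$.
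\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
(i) Let $W_n:=n^{-1/2}\sum_{i=1}^nY(X_i)$. Each of the four tests accepts when $W_n\in K_n:=\{H\leq c_n\}$. Here $H$ is, respectively, the norm $|\cdot|$, the largest eigenvalue, minus the smallest eigenvalue, or the maximum of the last two. In all cases, $H$ is convex, orthogonally invariant, positively homogeneous, and positive on $V\setminus\{0\}$. Under $\Prob_0$, $W_n$ converges in law to a centred Gaussian $Z$ whose covariance is $s^2$ times the identity. Thus $c_n\to c>0$, and the compact convex set $K:=\{H\leq c\}$ satisfies $\Prob[Z\in K]=1-\alpha$.

\emph{Step 1: the Gaussian limit.} For $\Theta\in V$ with $|\Theta|=1$, let $a(z):=\Prob[Z+z\Theta\in K]$. By invariance and irreducibility, its first two derivatives at zero are
\[
\dot a(0)=0,\qquad
\ddot a(0)=\frac{1}{s^4}\E\big[(\langle Z,\Theta\rangle^2-s^2)\,\ind[Z\in K]\big]=\frac{1}{ds^4}\Cov\big[|Z|^2,\ind[Z\in K]\big].
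\]
The direction $Z/|Z|$ is independent of $|Z|$. Given this direction, the event $\{Z\in K\}$ is $\{|Z|\leq r\}$ for some $r\in(0,\infty)$. Hence $\ddot a(0)<0$. The function $a$ is log-concave, because convolutions of log-concave functions are log-concave \citep{Prk}. It follows that $a(z)<1-\alpha$ for all $z\neq0$.

\emph{Step 2: reduction to alternatives very close to uniformity.} Suppose that the claim fails for one of the tests. Then, for infinitely many $n$, its acceptance probability is at least $1-\alpha$ under some $\mu_n\in\mathcal M$. Put $\delta_n:=|\Delta(\mu_n)|$, which is positive by Lemma~\ref{lem:semi}(i). Passing to a subsequence, we may assume that
\[
\Theta_n:=\Delta(\mu_n)/\delta_n\to\Theta,\qquad z_n:=\sqrt n\,\delta_n\to z\in[0,\infty].
\]
Under $\mu_n$, $W_n$ has mean $z_n\Theta_n$ and total variance at most one. If $z=\infty$, the acceptance probability thus tends to zero. If $0<z<\infty$, then $\|\mu_n-\sigma\|_1\to0$ by Lemma~\ref{lem:semi}(i). The Lindeberg central limit theorem shows that $W_n$ converges in law to $Z+z\Theta$, so the acceptance probability tends to $a(z)<1-\alpha$. Both cases are contradictions, and therefore $z=0$.

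\emph{Step 3: the case $z_n\to0$.} Below, $C$ denotes constants that depend only on $p$ and $\alpha$, and $n$ is large. Expanding $\mu_n^{\otimes n}$ around $\sigma^{\otimes n}$, the acceptance probability is $\sum_{k=0}^n\binom nkb_{nk}$, where
\[
b_{nk}:=\int\ind[W_n\in K_n]\;d\big((\mu_n-\sigma)^{\otimes k}\otimes\sigma^{\otimes(n-k)}\big).
\]
Clearly $b_{n0}=1-\alpha$. By invariance, $\Prob_0[W_n\in K_n\mid X_1]$ is constant, so $b_{n1}=0$. Lemma~\ref{lem:semi}(i) gives $|b_{nk}|\leq(C\delta_n)^k$. The terms with $k>n/4$ therefore contribute at most $(16C\delta_n)^{n/4}=O(\delta_n^3)=o(z_n^2)$.

For the other terms, put $\chi_n(\xi):=\int e^{i\langle\xi,Y\rangle}d(\mu_n-\sigma)$. Since $\mu_n-\sigma$ has total mass zero, Lemma~\ref{lem:semi}(i) gives
\begin{equation}\label{chi}
|\chi_n(\xi)|\leq C\delta_n|\xi|,\qquad|\chi_n(\xi)-i\delta_n\langle\xi,\Theta_n\rangle|\leq C\delta_n|\xi|^2.
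\end{equation}
Let $2\leq k\leq n/4$. Bernoulli's inequality gives $(1+c_0|\xi|^2/n)^{n/(4k)}\geq c_0|\xi|^2/(4k)$. Also $(n-k)/4\geq n/8+n/16$. For $n\geq16d$, Lemma~\ref{lem:semi}(ii) then yields
\begin{equation}\label{dom}
|\xi|^k\,|\varphi(\xi/\sqrt n)|^{n-k}\leq\Big(\frac{4k}{c_0}\Big)^{k/2}\Big(1+\frac{c_0|\xi|^2}{n}\Big)^{-n/16}\leq\Big(\frac{4k}{c_0}\Big)^{k/2}\Big(1+\frac{c_0|\xi|^2}{16d}\Big)^{-d}.
\end{equation}
The right-hand side is integrable on $V$. By Fourier inversion,
\[
b_{nk}=\frac1{(2\pi)^d}\int_V\hat K_n(\xi)\,\chi_n(\xi/\sqrt n)^k\,\varphi(\xi/\sqrt n)^{n-k}\,d\xi,
\qquad\hat K_n(\xi):=\int_{K_n}e^{-i\langle\xi,w\rangle}dw.
\]
The functions $\hat K_n$ are uniformly bounded and converge pointwise to the corresponding function $\hat K$. By \eqref{chi} and \eqref{dom},
\[
\binom nk|b_{nk}|\leq C\,\frac{(Cz_n\sqrt k)^k}{k!}.
\]
The terms with $3\leq k\leq n/4$ thus contribute $O(z_n^3)$. For $k=2$, the same bounds and dominated convergence give
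\[
\frac1{z_n^2}\binom n2b_{n2}\ \to\ -\frac1{2(2\pi)^d}\int_V\hat K(\xi)\,\langle\xi,\Theta\rangle^2\,e^{-s^2|\xi|^2/2}\,d\xi=\frac{\ddot a(0)}2.
\]
The acceptance probability is therefore $1-\alpha+z_n^2\{\ddot a(0)/2+o(1)\}$. Since $z_n>0$ and $\ddot a(0)<0$, it is strictly smaller than $1-\alpha$ for large $n$. This contradiction proves (i).

\medskip
(ii) Write $X_j=(\cos\vartheta_j,\sin\vartheta_j)'$, $U_j:=e^{2i\vartheta_j}$ and $R:=|U_1+\cdots+U_4|$. The eigenvalues of $S_4$ are $(1\pm R/4)/2$, so all four tests reject for large values of $R$.

Under $\Prob_0$, the sum $U_1+U_2$ has planar density $v\mapsto\{\pi^2|v|\sqrt{4-|v|^2}\}^{-1}$ on $\{|v|<2\}$. This density belongs to $L^{7/4}$. By Young's inequality, the density of $U_1+\cdots+U_4$ belongs to $L^7$. H\"older's inequality then gives $\Prob_0[R\leq r]=O(r^{12/7})$ as $r\to0$.

Let $\mu$ be the equal-weight mixture of $\sigma$ and the uniform distribution on $\{\pm e_1\}$. With probability $1/16$, the first two observations come from the second component and the last two from the first. In that case $U_1=U_2=1$, while $U_3$ and $U_4$ are independent and uniform. Writing $U_3=-e^{i(u+v)}$ and $U_4=-e^{i(u-v)}$, we get
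\[
R=2|1-e^{iu}\cos v|\leq2|u|+v^2.
\]
So $R<r$ whenever $|u|<r/4$ and $|v|<\sqrt{r/2}$. Consequently $\mu^{\otimes4}[R<r]\geq c_1r^{3/2}$ for some $c_1>0$ and all small $r$.

Since $3/2<12/7$, we can fix a small $r>0$ such that $\mu^{\otimes4}[R<r]>\Prob_0[R\leq r]$. Define $\alpha\in(0,1)$ by $1-\alpha:=\Prob_0[R\leq r]$. As $\kappa\to\infty$, the equal-weight mixture of $\sigma$ and the Watson distribution with parameters $(e_1,\kappa)$ converges weakly to $\mu$. The event $\{R<r\}$ is open. By the portmanteau theorem, its probability under this mixture exceeds $1-\alpha$ for all large $\kappa$. The power is then strictly smaller than $\alpha$.
\end{proof}

\end{document}
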